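\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pc}{\mathcal{P}}

\begin{document}
\title{A Short Proof of Sharp Load Balancing Limits for Clustered and Cyclic Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A storage system keeps $d$ copies of each of $n$ objects on $n$ nodes, in clusters or cyclically. The demand vector is uniform on a simplex and is realized by the spacings of one growing uniform sample. The main theorem of Akta\c{s}, Behrouzi-Far, Soljanin and Whiting bounds the load imbalance $\I$ and the stability threshold of this system, using strong laws for maximal spacings. We give a short elementary proof that needs no such laws and finds the exact constants. Almost surely, $\I\sim\log(n)/d$ when $d=o(\log n)$. When $d\sim c\log n$ with $0<c<\infty$, $\I$ tends to $1/(c(1-e^{-1/c}))$ for the cyclic design and to $1+\alpha$ for the clustering design, where $\alpha>0$ solves $\alpha-\log(1+\alpha)=1/c$. Two assertions of the original theorem for $d=c\log n$ are incorrect as printed, one for every $c$ and one for large $c$. Our limits correct these two and imply all the others.
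\end{abstract}

\section{Introduction}
\label{sec:intro}
A storage node slows down when too many requests reach it. Replication guards against this, because the requests for a popular object can be shared among the nodes that hold its copies. Copies are costly, so a designer needs to know how much balance a given number of them buys.

In the dynamic version of this problem, requests arrive one at a time and each is sent to a lightly loaded node among a few candidates \cite{ABKU,Godfrey}. In the static version, all demands are known and are split optimally. Akta\c{s}, Behrouzi-Far, Soljanin and Whiting \cite{ABSW} studied the static version with demands drawn uniformly from a simplex. Their main result, \cite[Theorem 3]{ABSW}, concerns the clustering and cyclic designs. Its proof derives stability conditions from the convexity of the service capacity region of $r$-gap designs. It then quotes the strong laws of Deheuvels and Devroye \cite{DD} for maximal $d$-spacings, and transfers those laws from the line to the circle.

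The closest later work we know is by Akta\c{s} and Soljanin \cite{AS}. They take independent demands, describe the capacity region by Hall-type inequalities, and use scan statistics to show that $d=\Omega(\log n)$ is the order of replication that these two designs require.

We consider three questions.
\begin{itemize}
\item[\textbf{Q1}] Can the theorem of \cite{ABSW} be proved directly, without limit theorems for spacings?
\item[\textbf{Q2}] What are the exact constants, and do they separate the two designs?
\item[\textbf{Q3}] Does the argument reach other layouts, such as those built from XORs?
\end{itemize}

\noindent\textbf{Our contribution}: The answers below are for $n$ objects on $n$ nodes, under the demand model of Sec.~\ref{sec:model}.

\noindent\textbf{A1}: Three short lemmas suffice. The first expresses the imbalance through sums of consecutive demands. The second bounds these sums from above by an expression that is \emph{linear} in the number of terms and does not involve $d$. This one inequality serves both designs and both ranges of $d$. The third lemma is a matching lower bound. The only outside tools are textbook ones: max-flow min-cut, the exponential representation of spacings, Stirling's bounds, Markov's inequality and Borel--Cantelli.

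\noindent\textbf{A2}: Theorem~\ref{thm:main} gives the exact limit of the imbalance, and the exact stability threshold, whenever $d/\log n$ has a finite limit $c$. The designs agree to first order if $c=0$, and the cyclic design is strictly better if $c>0$. The theorem of \cite{ABSW} cannot be proved exactly as printed. Its imbalance bound for $d=c\log n$ is false, and its instability condition in that range fails for large $c$. Corollary~\ref{cor:source} derives every other assertion and corrects these two.

\noindent\textbf{A3}: For $d=o(\log n)$, the same limit holds in probability for every regular balanced allocation, with replicas or with XORs of a fixed number of objects.

The ingredients are classical. Matching a Chernoff bound over all windows with a lower bound from disjoint blocks is the method of Erd\H{o}s and R\'enyi \cite{ER}. The constant $1+\alpha$ appears for maximal spacings in \cite{DD}. Passing to a subsequence by monotonicity is a standard device for spacings \cite{Slud}, which \cite{ABSW} also uses for storage without redundancy. The flow criterion is Gale's \cite{Gale} and is applied to storage in \cite{AS}. What we add is the treatment of all window lengths by one linear bound, and the resulting exact constant for the cyclic design, which we have not found in the literature.

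Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:dchoice} answers Q1 and Q2, and Sec.~\ref{sec:xor} answers Q3.

\section{System Model and Performance Metrics}
\label{sec:model}

\subsection{Storage and Access Model}
Objects and nodes are both numbered $1,\dots,n$, with indices taken modulo $n$. Each object is stored on $d=d_n$ nodes, where $1\le d\le n$.

\noindent\textbf{Clustering design}: Here $d\mid n$. For $0\le j<n/d$, each of the objects $jd+1,\dots,jd+d$ is stored on all of the nodes $jd+1,\dots,jd+d$. Limits are taken over those $n$ for which the design is defined.

\noindent\textbf{Cyclic design}: Object $i$ is stored on nodes $i,\dots,i+d-1$.

An object's demand may be divided in any way among its nodes. The load of a node is the total amount it receives.

\subsection{Offered Load and Uniform Spacing Model}
Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. The points $U_1,\dots,U_{n-1}$ cut $[0,1]$ into $n$ spacings. Let $X_i$ be $n$ times the length of the $i$th spacing from the left, so that $X_1+\dots+X_n=n$. Under cumulative load $\Sigma$, object $i$ has demand $\Sigma X_i/n$. This demand vector is uniform on the simplex of nonnegative vectors with sum $\Sigma$ \cite{Pyke}.

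As in \cite{ABSW}, almost sure statements refer to this single sequence $(U_i)$. Statements about probabilities do not depend on how different values of $n$ are coupled.

\subsection{Performance Metrics}
The \emph{load imbalance} $\I$ is the smallest achievable maximum node load, divided by $\Sigma/n$. Equivalently, it is the smallest achievable maximum load when the demands are $X_1,\dots,X_n$. The system is \emph{stable} if all loads can be kept below $1$, so the probability of stability is
\begin{equation}
\Pc_\Sigma=\Pr\{\I\cdot\Sigma/n<1\}.
\label{eq:P}
\end{equation}

\subsection{Note on the Proofs and the Notation}
All proofs are in the Appendix. The main theorem is proved in Appendices~\ref{app:flow}--\ref{app:main}. Logarithms are natural and limits are as $n\to\infty$. We write
\[
\varphi(u)=u-1-\log u,
\]
which increases from $0$ to $\infty$ on $[1,\infty)$. For $c>0$, let $\alpha>0$ solve $\varphi(1+\alpha)=1/c$. This is the equation $e^{-1/c}=(1+\alpha)e^{-\alpha}$ of \cite{ABSW}.

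\section{Load Balancing with $d$-fold Redundancy}
\label{sec:dchoice}

\subsection{Windows and Blocks of Spacings}
For $1\le k\le n$, define
\begin{align*}
W_{n,k}&=\max_{1\le i\le n}\,(X_{i+1}+\dots+X_{i+k}),\\
B_{n,k}&=\max_{0\le j<\lfloor n/k\rfloor}(X_{jk+1}+\dots+X_{jk+k}).
\end{align*}
The first maximum is over all cyclic \emph{windows} of length $k$, and the second is over disjoint \emph{blocks}. Thus $B_{n,k}\le W_{n,k}$.

\begin{lemma}
\label{lm:flow}
For the clustering design, $\I=B_{n,d}/d$. For the cyclic design,
\begin{equation}
\I=\max\Bigl\{1,\ \max_{1\le k\le n}\frac{W_{n,k}}{k+d-1}\Bigr\}.
\label{eq:cyc}
\end{equation}
For both designs, $B_{n,1}/d\le\I\le W_{n,d}/d$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

\begin{lemma}
\label{lm:upper}
Fix $s>0$. Almost surely, uniformly in $1\le k\le n$,
\begin{equation}
W_{n,k}\le(1+o(1))\,\frac{sk+\log n}{1-e^{-s}}.
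\label{eq:upper}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{lemma}
\label{lm:lower}
(a) Almost surely, $\liminf B_{n,1}/\log n\ge1$.

(b) Fix $u>1$ and integers $k=k_n\sim\log(n)/\varphi(u)$. Almost surely, $\liminf B_{n,k}/k\ge u$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Evaluating $\Pc_\Sigma$ and $\I$}
\begin{theorem}
\label{thm:main}
Consider the clustering or the cyclic design with $d/\log n\to c\in[0,\infty)$. Put
\[
\gamma=\begin{cases}
1 & c=0,\ \text{either design},\\
c(1+\alpha) & c>0,\ \text{clustering design},\\
1/(1-e^{-1/c}) & c>0,\ \text{cyclic design}.
\end{cases}
\]
Then
\begin{equation}
\frac{\I\cdot d}{\log n}\to\gamma\quad\text{a.s.}
\label{eq:main}
\end{equation}
If $\Sigma_n=b_n\,n/\log n$ with $b_n>0$, then
\begin{equation}
\Pc_{\Sigma_n}\to\begin{cases}
1 & \text{if }\limsup b_n/d<1/\gamma,\\
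0 & \text{if }\liminf b_n/d>1/\gamma.
\end{cases}
\label{eq:threshold}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
For $c>0$ and $s=1/c$, the limit of $\I$ in the cyclic design satisfies
\[
1<\frac{s}{1-e^{-s}}=s+\frac{s}{e^s-1}<s+1<1+\alpha,
\]
because $s=\alpha-\log(1+\alpha)<\alpha$. The cyclic design is therefore strictly better than clustering in this range, in line with the simulations of \cite{ABSW}. At $c=1$ the two limits are about $1.58$ and $3.15$.
\end{remark}

\subsection{Recovering the Original Theorem}
We now list the assertions of \cite[Theorem 3]{ABSW}, made there for both designs and with $\Sigma_n=b_n\,n/\log n$. For $d=o(\log n)$ they are the following.
\begin{itemize}
\item[S1.] Almost surely, in the limit,
\[
\frac12\le\frac{\I\cdot d}{\log n+(d-1)(1+\log\log n-\log d)}\le1.
\]
\item[S2.] $\Pc_{\Sigma_n}\to1$ if $\limsup b_n/d<1$, and $\Pc_{\Sigma_n}\to0$ if $\liminf b_n/d>2$.
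\end{itemize}
For $d=c\log n$, put
\[
\tau=\frac{c(1+\alpha)^2}{\alpha},\qquad
\eta_n=\frac{3(1+\alpha)}{2c\alpha}\cdot\frac{\log\log n}{\log n}.
\]
\begin{itemize}
\item[S3.] Almost surely, in the limit, $1/6\le\I/\eta_n\le1$.
\item[S4.] $\Pc_{\Sigma_n}\to1$ if $\limsup b_n/d<2/(3\tau)$.
\item[S5.] $\Pc_{\Sigma_n}\to0$ if $\liminf b_n/d>4/\tau$.
\end{itemize}
Inequalities ``in the limit'' are bounds on the $\liminf$ and $\limsup$. They cannot be required for all large $n$. Indeed, for $d=1$ the ratio in S1 is at most $1$ with probability tending to $1/e$, by the Gumbel law for the largest spacing.

\begin{corollary}
\label{cor:source}
For both designs the following hold.
\begin{enumerate}
\item S1, S2 and S4 are true. The ratio in S1 tends to $1$ a.s., and the constant $2$ in S2 can be replaced by $1$.
\item S3 is false for every $c>0$. Instead, $\I$ converges a.s.\ to $\gamma/c$, which lies in $[(1+\alpha)/2,\,1+\alpha]$.
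\item S5 is true if and only if $\gamma\ge\tau/4$. In particular, it is true when $\alpha\ge1$ and false when $\alpha<1/3$, which includes all $c\ge22$. It is true for every $c>0$ once $4/\tau$ is replaced by $1/\gamma$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

The proof in \cite{ABSW} places $\I$ between $W_{n,d}/2d$ and $W_{n,d}/d$, and quotes the expansion $W_{n,d}=(1+\alpha)d+O(\log\log n)$. Assertion S3 appears to come from dropping the leading term of this expansion. With that term restored, $\eta_n$ becomes a second-order correction to the upper bound. Theorem~\ref{thm:main} does not need this correction, but the same method supplies it.

\begin{proposition}
\label{pr:rate}
If $c>0$ and $d=c\log n+o(\log\log n)$, then for both designs, almost surely,
\[
\I\le1+\alpha+(1+o(1))\,\eta_n.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rate}.
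\end{proof}

\begin{remark}
The qualitative message of \cite{ABSW} survives the correction. Replication divides the imbalance by $d$ while $d=o(\log n)$, and makes it bounded once $d$ is of order $\log n$.
\end{remark}

\section{$d$-fold Redundancy with XORs}
\label{sec:xor}
In the coded model of \cite{ABSW}, an object has $d$ \emph{service choices}, which are pairwise disjoint sets of nodes. Demand sent to a choice is charged in full to each node of that choice.

\begin{proposition}
\label{pr:xor}
Fix an integer $r\ge1$ and let $d=o(\log n)$. Consider any deterministic allocation in which each object has $d$ disjoint service choices and each node belongs to choices of at most $rd$ objects. Then $\I\cdot d/\log n\to1$ in probability, and \eqref{eq:threshold} holds with $\gamma=1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:xor}.
\end{proof}

The case $r=1$ covers every replication scheme with $d$ copies per object and $d$ objects per node. The proposition also covers the $r$-XOR allocations of \cite{ABSW}. There, each object is part of $d-1$ XORs, and each node holds one exact copy and at most $\lceil(d-1)/r\rceil$ XORs. A recovery set consists of the node holding an XOR and the nodes holding exact copies of its other $r-1$ constituents. A node therefore lies in at most
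\[
1+(r-1)(d-1)+r\lceil(d-1)/r\rceil\le rd
\]
choices. We make no claim about the almost sure assertions or the range $d=c\log n$ in the separate XOR theorem \cite[Theorem 4]{ABSW}.

\section{Conclusions}
For clustered and cyclic replication with $d/\log n\to c<\infty$, the load imbalance is governed by sums of consecutive demands. One linear upper bound on these sums, matched by a lower bound from disjoint blocks, determines the imbalance and the stability threshold to first order. This proves the valid assertions of \cite[Theorem 3]{ABSW}, corrects the other two, and separates the two designs when $c>0$.

\section{Appendix}
Let $E_1,E_2,\dots$ be independent exponential variables of mean $1$. Put $\Gamma_k=E_1+\dots+E_k$ and $Z_n=n/\Gamma_n$. For each fixed $n$ we have \cite{Pyke}
\begin{equation}
(X_1,\dots,X_n)\overset{d}{=}Z_n\cdot(E_1,\dots,E_n).
\label{eq:rep}
\end{equation}
We use \eqref{eq:rep} only to bound probabilities for one $n$ at a time, which is all that the first Borel--Cantelli lemma requires. Since $\mathbb{E}(\Gamma_n-n)^4=O(n^2)$, Markov's inequality gives, for each $\varepsilon>0$,
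\begin{equation}
\Pr\{|Z_n-1|>\varepsilon\}=O(n^{-2}).
\label{eq:Z}
\end{equation}

\subsection{Proof of Lemma~\ref{lm:flow}}
\label{app:flow}
If objects with total demand $x$ are stored on at most $m$ nodes, then $\I\ge x/m$. Apply this to one object, to one cluster, to $k$ consecutive objects of the cyclic design, and to all objects. This gives all the lower bounds.

Splitting each demand equally among its $d$ nodes gives $\I\le W_{n,d}/d$, since every node stores $d$ consecutive objects. For clustering, the same split gives $\I\le B_{n,d}/d$.

It remains to show that the right side $L$ of \eqref{eq:cyc} is achievable. By max-flow min-cut \cite{Gale}, all loads can be kept at most $L$ if and only if, for each set $V$ of nodes, the objects stored entirely within $V$ have total demand at most $L|V|$. For the set of all nodes this holds because $L\ge1$. Any other $V$ is a disjoint union of maximal runs of consecutive nodes, and an object stored within $V$ lies within one run. A run of $m$ nodes contains no object if $m<d$. Otherwise it contains exactly $k=m-d+1$ consecutive objects, whose demand is at most $W_{n,k}\le Lm$. Summing over the runs completes the proof.\qed

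\subsection{Proof of Lemma~\ref{lm:upper}}
\label{app:upper}
Put $\theta=1-e^{-s}$, so that $\mathbb{E}\,e^{\theta E_1}=e^s$, and fix $\varepsilon\in(0,1)$. Markov's inequality applied to $e^{\theta\Gamma_k}$ gives
\begin{equation}
\Pr\{\theta\Gamma_k>(1+\varepsilon)(sk+\log n)\}\le n^{-1-\varepsilon}e^{-\varepsilon sk}.
\label{eq:chernoff}
\end{equation}
Sum this over the $n$ windows of each length $k$, and then over $k$. By \eqref{eq:rep} and \eqref{eq:Z}, with probability $1-O(n^{-\varepsilon})$,
\begin{equation}
\theta W_{n,k}\le(1+\varepsilon)^2(sk+\log n)\quad\text{for all }k\le n.
\label{eq:good}
\end{equation}
Fix an integer $p>1/\varepsilon$. By Borel--Cantelli, \eqref{eq:good} holds a.s.\ for all large $n$ of the form $j^p$.

Adding sample points only subdivides spacings. So for $m\le n$, any $k$ cyclically consecutive spacings at stage $n$ are covered by at most $k$ cyclically consecutive spacings at stage $m$. That is,
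\begin{equation}
W_{n,k}\le\frac nm\,W_{m,\min(k,m)}.
\label{eq:mono}
\end{equation}
Take for $m$ the largest $p$th power not exceeding $n$. Then $n/m\to1$, so a.s.\ for all large $n$ and all $k\le n$,
\[
\theta W_{n,k}\le(1+\varepsilon)^3(sk+\log n).
\]
Now let $\varepsilon\to0$ along a sequence.\qed

\subsection{Proof of Lemma~\ref{lm:lower}}
\label{app:lower}
In case (a), take $k=1$ and $t=v\log n$ with $0<v<1$. In case (b), take $t=vk$ with $1<v<u$. In both cases $k$ and $t$ are $O(\log n)$, and there is a $\delta>0$ with $k\varphi(t/k)\le(1-\delta)\log n$ for large $n$. The gamma tail formula and Stirling's bound $(k-1)!\le e(k/e)^k$ give
\begin{align*}
\Pr\{\Gamma_k>t\}&=\sum_{i=0}^{k-1}\frac{e^{-t}t^i}{i!}\ge\frac{e^{-t}t^{k-1}}{(k-1)!}\\
&\ge\frac{e^{-k\varphi(t/k)}}{et}\ge\frac{n^{\delta-1}}{et}.
\end{align*}
The $\lfloor n/k\rfloor$ block sums of $E_1,\dots,E_n$ are independent. The probability that none exceeds $t$ is thus at most
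\[
\exp\bigl(-\lfloor n/k\rfloor\,n^{\delta-1}/(et)\bigr)\le\exp(-n^{\delta/2})
\]
for large $n$. By \eqref{eq:rep} and \eqref{eq:Z}, $\Pr\{B_{n,k}<(1-\varepsilon)t\}$ is summable in $n$ for each $\varepsilon>0$. Hence $\liminf B_{n,k}/t\ge1$ a.s. Let $v$ increase along a sequence to $1$ in case (a), and to $u$ in case (b).\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
In each case we combine Lemma~\ref{lm:flow} with Lemmas~\ref{lm:upper} and~\ref{lm:lower}. All limits hold almost surely.

\noindent\textbf{Either design, $c=0$}: We have $B_{n,1}\le\I\cdot d\le W_{n,d}$ and $d=o(\log n)$. So for every positive integer $s$,
\[
1\le\liminf\frac{\I\cdot d}{\log n}\le\limsup\frac{\I\cdot d}{\log n}\le\frac1{1-e^{-s}}.
\]
Let $s\to\infty$.

\noindent\textbf{Clustering design, $c>0$}: Put $u=1+\alpha$, so that $\varphi(u)=1/c$. Lemma~\ref{lm:lower}(b) with $k=d$ gives $\liminf\I\ge u$. Lemma~\ref{lm:upper} with $s=\log u$ gives
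\begin{equation}
\limsup\I\le\limsup\frac{W_{n,d}}{d}\le\frac{\log u+\varphi(u)}{1-1/u}=u.
\label{eq:clust}
\end{equation}

\noindent\textbf{Cyclic design, $c>0$}: Put $s=1/c$ and $\lambda=s/(1-e^{-s})>1$. Uniformly in $k\ge1$ we have $sk+\log n\sim s(k+d-1)$. So \eqref{eq:cyc} and \eqref{eq:upper} give $\limsup\I\le\lambda$. For the reverse bound, take $u=e^s$ and $k=\lceil\log(n)/\varphi(u)\rceil$. Then $d/k\to\varphi(u)/s$, and \eqref{eq:cyc} with Lemma~\ref{lm:lower}(b) gives
\[
\liminf\I\ge\frac{u}{1+\varphi(u)/s}=\frac{se^s}{e^s-1}=\lambda.
\]

This proves \eqref{eq:main}. By \eqref{eq:P}, $\Pc_{\Sigma_n}$ is the probability that $(\I\cdot d/\log n)(b_n/d)<1$, so \eqref{eq:threshold} follows.\qed

\subsection{Proof of Corollary~\ref{cor:source}}
\label{app:cor}
Let $x=d/\log n\to0$. The denominator in S1, divided by $\log n$, eventually lies between $1$ and $1+x(1-\log x)$, and so tends to $1$. Thus S1 and S2, with the stated improvements, follow from Theorem~\ref{thm:main} with $\gamma=1$.

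Now let $c>0$. Assertion S3 fails because $\I\ge1$ and $\eta_n\to0$. For both designs, Lemma~\ref{lm:flow} gives $B_{n,d}/2d\le\I\le W_{n,d}/d$. By Lemma~\ref{lm:lower}(b) and \eqref{eq:clust},
\begin{equation}
c(1+\alpha)/2\le\gamma\le c(1+\alpha).
\label{eq:range}
\end{equation}
This proves item 2. It also gives $\gamma<\tau$, so S4 follows from \eqref{eq:threshold}.

If $\gamma\ge\tau/4$, then S5 follows from \eqref{eq:threshold}. If $\gamma<\tau/4$, take $b_n=\beta d$ with $4/\tau<\beta<1/\gamma$. The hypothesis of S5 then holds, but $\Pc_{\Sigma_n}\to1$. By \eqref{eq:range}, the first alternative occurs when $\alpha\ge1$, and the second when $\alpha<1/3$. Finally, $\alpha<1/3$ is equivalent to $c>1/\varphi(4/3)\approx21.9$.\qed

\subsection{Proof of Proposition~\ref{pr:rate}}
\label{app:rate}
We repeat the proof of Lemma~\ref{lm:upper} for a single window length, with a denser subsequence. Put $u=1+\alpha$. For $t=uk+y$ with $y\ge0$, we have $k/t\le1/u$. Comparison with a geometric series gives
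\[
\Pr\{\Gamma_k>t\}=\sum_{i=0}^{k-1}\frac{e^{-t}t^i}{i!}\le\frac{e^{-t}t^k}{\alpha\,k!}
\le\frac{e^{-k/c-\alpha y/u}}{\alpha\sqrt k}.
\]
The last step uses $k!\ge\sqrt k\,(k/e)^k$ and $k\log(t/k)\le k\log u+y/u$.

Let $m=m_j=\lceil e^{\sqrt j}\rceil$. Let $k$ be the largest $d_n$ with $m_j\le n<m_{j+1}$, skipping any $j$ for which there is no such design. Then $k=c\log m+o(\log\log m)$. Fix $\varepsilon>0$ and take $y=(3/2+\varepsilon)(u/\alpha)\log\log m$. We get
\[
m\Pr\{\Gamma_k>t\}\le(\log m)^{-2-\varepsilon+o(1)}=j^{-1-\varepsilon/2+o(1)},
\]
which is summable in $j$. By Chebyshev's inequality, $\Pr\{|\Gamma_m/m-1|>m^{-1/4}\}\le m^{-1/2}$, which is also summable in $j$. Hence, by \eqref{eq:rep}, $W_{m,k}\le t+1$ a.s.\ for all large $j$.

For $m_j\le n<m_{j+1}$ we have $n/m=1+O(1/\log m)$. So \eqref{eq:mono} yields
\[
W_{n,d}\le t+O(1)=ud+\bigl(\tfrac32+\varepsilon+o(1)\bigr)\frac u\alpha\log\log n.
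\]
Divide by $d$, use $\I\le W_{n,d}/d$, and let $\varepsilon\to0$.\qed

\subsection{Proof of Proposition~\ref{pr:xor}}
\label{app:xor}
Some choice of the most popular object receives at least $1/d$ of its demand, so $\I\cdot d\ge B_{n,1}$. Lemma~\ref{lm:lower}(a) now gives the lower bound.

For the upper bound, split each demand equally among its choices. These are disjoint, so $d$ times the load of a node is a sum of at most $rd$ distinct variables $X_i$. Apply \eqref{eq:chernoff} with $k=rd$ to each of the $n$ nodes. By \eqref{eq:rep} and \eqref{eq:Z}, with probability $1-O(n^{-\varepsilon})$,
\[
\I\cdot d\le(1+\varepsilon)^2\,\frac{srd+\log n}{1-e^{-s}}.
\]
Since $rd=o(\log n)$, taking $s$ large and $\varepsilon$ small proves the convergence in probability. The threshold follows from \eqref{eq:P}.\qed

\end{document}
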